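\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Prop}{Proposition}
\newtheorem{Definition}{Definition}

\title{The Optimal Clustering Error for High-Dimensional Mixtures of Joint Generalized Hyperbolic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The smallest achievable misclassification rate is determined for a mixture of joint generalized hyperbolic distributions (MJGHD) when the sample size $n$ is proportional to the dimension $p$. The minimax error for the component-specific subspaces is also found. If the components have distinct noise laws, both limits are attained by one procedure that is given only a compact parameter range, and not the number of components, the subspace dimensions or the parameter values. The results are illustrated on a single centred component. There, principal components fail at every ratio $n/p$, yet every signal direction can be partly recovered once $n/p$ exceeds an explicit constant that depends on the noise law alone.
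\end{abstract}

\section{Introduction}
Model-based subspace clustering describes each cluster by a few signal directions and treats the remaining directions as isotropic noise \citep{bouveyron07}. \citet{tang17} carry this idea over to skewed, heavy-tailed clusters. In their joint generalized hyperbolic distribution (JGHD), each signal direction has its own random weight, while all noise directions share one weight. The model is meant for large $p$, so it is natural to ask how well its clusters and subspaces can be found when $n$ is only of order $p$. The shared weight makes the question unusual. It swamps the sample covariance matrix, but it can also be read off from the length of each observation, and the signal directions are the ones that do not scale with it.

Exact optimal errors in this regime are available for Gaussian location mixtures, and for other low-rank signals in additive Gaussian noise, with known parameters \citep{lesieur16,miolane17}. The JGHD is not of this form, because its signal directions receive none of the noise. For heavier tails, \citet{adomaityte23} study supervised classifiers by the replica method, and \citet{dreveton24} obtain error exponents for well separated clusters. \citet{couillet15} and \citet{hong23} analyze particular spectral estimators under additive noise of varying scale. The closest formula to ours is the replica prediction of \citet{reimann96} for one non-Gaussian direction in Gaussian noise. Supervised analogues are proved by \citet{barbier19} for one direction and, under a technical assumption, by \citet{aubin18} for several.

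We determine the limiting minimax misclassification rate and subspace error for the MJGHD, with any fixed number of overlapping, skewed components and with unobserved weights (Proposition~\ref{p:main}). We also show that, when the noise laws are distinct, ignorance of the parameters costs nothing. To our knowledge, neither result was previously available. The proof evaluates an integrated likelihood by the Hamilton--Jacobi approach \citep[see][]{chen22}. The joint convexity used in that work is replaced by an average along an increasing path of matrices. The shared weight then allows the clusters to be extracted from an estimated predictive distribution.

\section{Optimal Clustering for a Mixture of JGHDs}
\subsection{Mutual Information in Gaussian Noise}
Throughout, symmetric matrices are compared in the Loewner order, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $N$ is an independent standard Gaussian vector of suitable dimension.

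Let $T$ be a random vector with all moments finite, and let $V$ be any accompanying variable. For $M\ge0$, let $\cI(M)$ be the mutual information between $T$ and $M^{1/2}T+N$ given $V$. Let $C_M$ be the covariance of $T$ given $V$ and $M^{1/2}T+N$. Then $\cI$ is twice differentiable, with
\begin{equation}\label{e:imm}
\nabla\cI(M)=\tfrac12\E C_M,\qquad \nabla^2\cI(M)[\Delta,\Delta]=-\tfrac12\E\tr(C_M\Delta C_M\Delta)
\end{equation}
\citep{payaro09,reeves18}. Independent observations at $M$ and $\tilde M$ are equivalent to one observation at $M+\tilde M$. In particular, $\E C_M$ is nonincreasing in $M$.

\subsection{A Mixture of JGHDs in Growing Dimension}
Write $\mathrm{GIG}(\omega,1,\lambda)$ for the law with density proportional to $w^{\lambda-1}\exp\{-\omega(w+1/w)/2\}$ on $(0,\infty)$. Its $r$th moment is $K_{\lambda+r}(\omega)/K_\lambda(\omega)$ for every real $r$.

\begin{Definition}
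A $k$-dimensional \emph{core} $\vartheta$ is the list of parameters in the following construction. Draw a label $\zeta\in\{1,\dots,G\}$ with probabilities $\pi_g>0$. Given $\zeta=g$, draw independent $W_j\sim\mathrm{GIG}(\Omega_{jg},1,\lambda_{jg})$, for $j\le q_g\le k$, and $A\sim\mathrm{GIG}(\omega_{0g},1,\lambda_{0g})$. Put
\[
S=\Gamma_g\{\mu_g+\Delta_w\beta_g+(\Delta_w\Phi_g)^{1/2}N\}\in\mathbb R^k,\qquad V=b_gA,
\]
where $\Gamma_g$ is orthogonal, $\Delta_w=\diag(W_1,\dots,W_{q_g},A,\dots,A)$, and $\Phi_g=\diag(\phi_{1g},\dots,\phi_{q_gg},b_g,\dots,b_g)>0$. The core has \emph{distinct noise laws} if the triples $(b_g,\omega_{0g},\lambda_{0g})$ are pairwise distinct.
\end{Definition}

A \emph{contraction} is a matrix $m$ with $k$ columns and $m'm\le I$. It is a \emph{frame} if $m'm=I$. Let $P^{\vartheta,m}$ be the law of $(x,V,\zeta)$, where
\[
x=mS+\sqrt V\,(I-mm')^{1/2}N.
\]
Marginal laws are indicated by subscripts.

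The data $x_1,\dots,x_n$ are a sample from $P_x^{\vartheta,U}$, where $U$ is an unknown $p\times k$ frame. This is an MJGHD. Its $g$th signal subspace has projection $\Pi_g=UP_gU'$, where $P_g$ projects onto the first $q_g$ columns of $\Gamma_g$. Conversely, every MJGHD has this form with $k\le\sum_g(q_g+2)$: let $U$ span all the signal subspaces, locations and skewness vectors. We keep $\vartheta$ fixed and let $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$.

\begin{Definition}
For $0\le R\le I_k$, let $e(R)$ be the Bayes error for predicting $\zeta$ from $(x,V)$ under the $k$-dimensional law $P^{\vartheta,R^{1/2}}$. Put
\[
D(R)=\KL\big(P_{x,V}^{\vartheta,R^{1/2}}\,\big\|\,P_{x,V}^{\vartheta,0}\big),\qquad J(R)=-\tfrac12\{\tr R+\log\det(I-R)\},
\]
and, for $h\ge0$,
\[
\Psi(\alpha,h)=\max_{0\le R<I}\{\alpha D(R)+\tfrac12\tr(hR)-J(R)\}.
\]
Call $\alpha$ \emph{regular} if $\Psi(\cdot,0)$ is differentiable at $\alpha$.
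\end{Definition}

By convexity, all but countably many $\alpha$ are regular. We will show that, for regular $\alpha$, the function $\alpha D-J$ has a unique maximizer $R_\alpha$, and that $e(R_\alpha)$ is the optimal misclassification rate.

\subsection{Predictive Densities}
Put $T=S/\sqrt V$, $z=x/\sqrt V$ and $Q=P^{\vartheta,0}_{x,V}$. Under $Q$, the vector $z$ is standard Gaussian and independent of $V$. Let $\ell_g(t,v)$ be the density of $(T,V)$ on $\{\zeta=g\}$ with respect to the law of $(N,V)$. Gaussian conditioning shows that $P^{\vartheta,m}$ has $Q$-density
\[
\Lambda_g^m(z,v)=\E\,\ell_g\big(m'z+(I-m'm)^{1/2}N,\,v\big)
\]
on $\{\zeta=g\}$. If the frame is drawn from a law $\rho$ and $V$ is hidden, the corresponding density of $x$ is
\[
L_g^\rho(x)=\E_Q\Big[\int\ell_g(u'z,V)\,\rho(du)\,\Big|\,x\Big].
\]
Omitting the index $g$ means summing over it. The $Q$-law of $(\Lambda^m_g)_g$ depends only on $m'm$, so
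\[
D(m'm)=\E_Q\Lambda^m\log\Lambda^m,\qquad e(m'm)=1-\E_Q\max_g\Lambda_g^m.
\]

Two reductions will be used. First, the maps from $\ell_g$ to $\Lambda_g^m$ and $L_g^\rho$ are linear $L^1$ contractions. To prove $L^1$ convergence, we may therefore replace $\ell_g$ by $e^{i\theta't}w(v)$ with $w$ bounded and continuous, because these functions span a dense subspace. In that case
\begin{equation}\label{e:fourier}
\Lambda_g^m(z,v)=w(v)\exp\{i\theta'm'z-\tfrac12\theta'(I-m'm)\theta\}.
\end{equation}
In particular, $m\mapsto\Lambda_g^m$ is continuous in $L^1(Q)$ in each fixed dimension.

Second, univariate generalized hyperbolic densities are bounded, so $\ell(t,v)\le C(1+v)^{k/2}e^{\|t\|^2/2}$. Also, $T$ and $V$ have all moments. Jensen's inequality gives a constant $C_0$, independent of $p$, such that
\begin{equation}\label{e:ui}
\E_Q\Lambda\log^2(\mathrm e+\Lambda)\le C_0\quad\text{for every }\Lambda=\Lambda^m\text{ or }L^\rho.
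\end{equation}
By truncation, $\E_Q\Lambda\log\Lambda$ is uniformly $L^1$-continuous on this class, with a modulus independent of $p$.

\begin{Prop}\label{p:D}
The functions $D$ and $e$ are continuous, and $D$ is nondecreasing. If $s\mapsto R_s$ is nondecreasing and $s$ is random, then $\E D(R_s)\ge D(\E R_s)$.
\end{Prop}
\begin{proof}
Continuity follows from the two reductions. For $R\le\tilde R$, construct centred Gaussian vectors $y_R,y_{\tilde R},y_I$ with these covariances and with independent increments, independently of $V$. Then $\Lambda^{R^{1/2}}$ is distributed as $\E[\ell(y_I,V)\mid y_R,V]$, and conditional Jensen gives $D(R)\le D(\tilde R)$.

For $R<I$, put $B=(I-R)^{-1}$. Writing the divergence in terms of differential entropy gives
\begin{equation}\label{e:DI}
D(R)=\tfrac12\tr\{R(\E TT'-I)\}-\tfrac12\log\det(I-R)-\cI(B-I).
\end{equation}
In direction $\Delta$, the first two derivatives of $B$ are $B\Delta B$ and $2B\Delta B\Delta B$. Hence \eqref{e:imm} yields
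\begin{equation}\label{e:hess}
\nabla^2D(R)[\Delta,\Delta]=\tfrac12\E\tr(H\Delta H\Delta),\qquad H=B-BC_{B-I}B.
\end{equation}
This is nonnegative when $\Delta$ is semidefinite.

By continuity, we may assume that the path stays in a compact subset of $\{0<R<I\}$. Put $R_s^t=(1-t)\E R_s+tR_s$, and let $\tilde s$ be an independent copy of $s$. Then
\[
\frac{d}{dt}\E D(R_s^t)=\tfrac12\E\tr\big[\{\nabla D(R_s^t)-\nabla D(R_{\tilde s}^t)\}(R_s-R_{\tilde s})\big]\ge0,
\]
because $R_s-R_{\tilde s}$ is always semidefinite. Compare $t=0$ with $t=1$.
\end{proof}

For a law $\rho$ on frames with mean $m$, define $\delta(\rho)=\iint\|u'\tilde u-m'm\|^2\rho(du)\rho(d\tilde u)$. Jensen's inequality gives $\int\|u'm-m'm\|^2\rho(du)\le\delta(\rho)$.

\begin{Prop}\label{p:cav}
If $p\to\infty$ and $\delta(\rho)\to0$, then $\E_Q|L_g^\rho-\Lambda_g^m|\to0$. Moreover, for two labelled observations drawn with a common frame $u\sim\rho$, the joint law of $(x,\zeta)$ and $(\tilde x,\tilde\zeta)$ is within $o(1)$ in total variation of the product of its marginals.
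\end{Prop}
\begin{proof}
With $\ell_g$ replaced by $e^{i\theta't}w(v)$, the squared $L^2(Q)$ distance between $\int\ell_g(u'z,V)\rho(du)$ and $\Lambda_g^m$ is
\[
\E|w(V)|^2\,e^{-\|\theta\|^2}\Big\{\iint e^{\theta'u'\tilde u\theta}\rho(du)\rho(d\tilde u)-2\int e^{\theta'u'm\theta}\rho(du)+e^{\theta'm'm\theta}\Big\}\to0.
\]
Put $\hat V=\|x\|^2/p$. Under $Q$, $\hat V/V\to1$ in probability and $m'z$ is tight. By \eqref{e:fourier}, $\Lambda_g^m(z,V)$ is within $o(1)$ in $L^1$ of $\Lambda_g^m(x/\sqrt{\hat V},\hat V)$, which is a function of $x$. Conditioning on $x$ therefore changes it by $o(1)$. This proves the first claim.

For two observations, use two frequencies $\theta$ and $\tilde\theta$. The exponents in the display add, so the same argument approximates the joint density by $\Lambda_g^m\otimes\Lambda_{\tilde g}^m$.
\end{proof}

\subsection{The Integrated Likelihood}
Let $U$ be uniformly distributed. For $h\ge0$, suppose that we also observe $Y=\sqrt p\,Uh^{1/2}+Z$, where $Z$ is a standard Gaussian matrix. Writing $L^u$ for $L^\rho$ when $\rho$ is concentrated at $u$, put
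\[
\cZ=\int\exp\{\sqrt p\tr(u'Yh^{1/2})-\tfrac p2\tr h\}\prod_{i=1}^nL^u(x_i)\,du,\qquad F(n,h)=\frac1p\E\log\cZ,
\]
where $du$ is the uniform law. From now on, $\rho$ is the posterior law of $U$, with mean $m$, and $C$ is the posterior covariance of the vectorized frame. Define
\[
R(n,h)=\E m'm,\qquad d(n,h)=p\{F(n+1,h)-F(n,h)\}=\E\,\E_QL^\rho\log L^\rho.
\]
By conditional Jensen, $R$ and $d$ are nondecreasing in both arguments, with $0\le R\le I$ and $0\le d\le D(I)$.

Up to a term free of $h$, $pF$ equals $\frac p2\tr h$ minus the mutual information between $U$ and $Y$ given the data. Thus \eqref{e:imm} gives
\begin{equation}\label{e:grad}
\nabla_hF=\tfrac12R,\qquad \frac{d}{ds}\tr R(n,h+sI)=p\,\E\|C\|^2.
\end{equation}

When $n=0$, the posterior is invariant under orthogonal maps that fix the columns of $Y$. The columns of $m$ therefore lie in their span, and
\[
R(0,h)\le\E\,U'Y(Y'Y)^{-1}Y'U\to h(I+h)^{-1}.
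\]
The linear estimator $Y(I+h)^{-1}h^{1/2}/\sqrt p$ shows that $R(0,h)\ge h(I+h)^{-1}$. Hence, locally uniformly,
\begin{equation}\label{e:init}
F(0,h)\to\psi(h):=\tfrac12\{\tr h-\log\det(I+h)\}=\max_R\{\tfrac12\tr(hR)-J(R)\}.
\end{equation}

The next proposition is an overlap concentration result of the kind proved by \citet{barbier21}. Here an average along one ray is enough.

\begin{Prop}\label{p:conc}
Uniformly for bounded $n/p$ and $\tr h$, with the integrands evaluated at $(n,h+sI)$,
\[
\int_0^1\E\{\delta(\rho)+\|m'm-R\|^2\}\,ds\to0,\qquad \int_0^1|d-D(R)|\,ds\to0.
\]
\end{Prop}
\begin{proof}
The identity $u'\tilde u-m'm=(u-m)'\tilde u+m'(\tilde u-m)$ gives $\delta(\rho)\le2k^2\|C\|$. By \eqref{e:grad}, $\int_0^1\E\|C\|^2ds\le k/p$. This handles $\delta(\rho)$.

Next, we show that $\Var(\log\cZ)=O(p)$. By rotation invariance, $\cZ$ is independent of $U$, so we may apply the Efron--Stein inequality conditionally on $U$. Deleting $x_i$ changes $\log\cZ$ by $\log L^{\rho_{-i}}(x_i)$, where $\rho_{-i}$ is the posterior without $x_i$. The second moment of this change is $\E\,\E_QL^{\rho_{-i}}\log^2L^{\rho_{-i}}\le C_0+1$. The matrix $Z$ contributes at most $p\tr h$, by the Gaussian Poincar\'e inequality.

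Fix a unit vector $a$, and additionally observe $dy_t=\sqrt p\,Ua\,dt+dB_t$ for $0\le t\le\tau\le1$, where $B$ is a Brownian motion. At time $t$, this amounts to replacing $h$ by $h+taa'$. It\^o's formula gives the likelihood identity of \citet{kailath69},
\[
\log\cZ_\tau-\log\cZ_0=\frac p2\int_0^\tau\|m_ta\|^2dt+\sqrt p\int_0^\tau(m_ta)'d\tilde B_t,
\]
where $\tilde B$ is the innovation Brownian motion. Hence $\tau^{-1}\int_0^\tau\|m_ta\|^2dt$ has variance $O(1/(p\tau^2))$. Because $m_ta$ is a martingale in the unit ball,
\[
\E(\|m_ta\|^2-\|m_0a\|^2)^2\le4\tr\{R(n,h+\tau I)-R(n,h)\}.
\]
Replace $h$ by $h+sI$ and integrate over $s$. The right side integrates to at most $4k\tau$. Taking $\tau=p^{-1/3}$ gives $\int_0^1\Var(a'm'ma)\,ds=O(p^{-1/3})$, and polarization proves the first claim. The second follows from Proposition~\ref{p:cav}, \eqref{e:ui} and the continuity of $D$.
\end{proof}

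\begin{Prop}\label{p:F}
If $n/p\to\alpha$, then $F(n,h_0)\to\Psi(\alpha,h_0)$ for every $h_0\ge0$.
\end{Prop}
\begin{proof}
For $0<\eps<1$, put $f(j,h)=\eps^{-1}\int_0^\eps F(j,h+sI)\,ds$ and $\bar R=2\nabla_hf$. Then $|f(j,h)-F(j,h+sI)|\le k\eps/2$ for $0\le s\le\eps$. By Proposition~\ref{p:conc}, uniformly for $1\le j\le n$ and bounded $h$,
\begin{equation}\label{e:step}
p\{f(j,h)-f(j-1,h)\}=\frac1\eps\int_0^\eps D\big(R(j-1,h+sI)\big)\,ds+o(1).
\end{equation}
Continuity and monotonicity of $D$ give a function $\kappa$, with $\kappa(0+)=0$, such that $R\le\tilde R+\eta I$ implies $D(R)\le D(\tilde R)+\kappa(\eta)$. To see this, divide both sides of the matrix inequality by $1+\eta$.

\textbf{The lower bound.} Fix $0\le R<I$ and put
\[
w_j=\min_{h\ge0,\ \tr h\le H}\{f(j,h)-\tfrac12\tr(hR)\}.
\]
We have $f(j,h)\ge F(0,h)$, while $f(j,0)$ is bounded and $\psi(h)-\frac12\tr(hR)\to\infty$ as $\tr h\to\infty$. Thus, for a large fixed $H\ge\tr h_0$ and all large $p$, every minimizer $h$ has $\tr h<H$. Moving in positive semidefinite directions then shows that $\bar R(j,h)\ge R$.

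The matrix $\bar R(j,h)-\bar R(j-1,h)$ is positive semidefinite, and its trace is
\[
\frac2{\eps p}\{d(j-1,h+\eps I)-d(j-1,h)\}=O(1/p).
\]
Therefore \eqref{e:step} and Proposition~\ref{p:D} give
\[
p(w_j-w_{j-1})\ge D\big(\bar R(j-1,h)\big)-o(1)\ge D(R)-o(1).
\]
By \eqref{e:init}, $w_0\ge-J(R)-o(1)$. Summing over $j$ yields $\liminf f(n,h_0)\ge\alpha D(R)+\frac12\tr(h_0R)-J(R)$. Now maximize over $R$ and let $\eps\to0$.

\textbf{The upper bound.} Write $\Psi_0=\Psi(\alpha,h_0)$ and fix $0<\eta<1$. For $0\le t\le1$ and $h\ge0$, put $\tau=1-(1-\eta)t$ and
\[
\Upsilon(t,h)=\tau\psi(h_0+h/\tau)+(1-\tau)\Psi_0,\qquad R^\circ=2\nabla_h\Upsilon.
\]
The duality in \eqref{e:init} and the definition of $\Psi_0$ give
\begin{equation}\label{e:bar}
\partial_t\Upsilon=(1-\eta)\{\Psi_0+J(R^\circ)-\tfrac12\tr(h_0R^\circ)\}\ge(1-\eta)\alpha D(R^\circ).
\end{equation}
In particular, $\Upsilon(t,h)\ge\Upsilon(0,h)=\psi(h_0+h)$. Also $\Upsilon(1,0)\le\Psi_0$, and the Hessian of $\Upsilon$ in $h$ is bounded by $1/\eta$.

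Put $c=\alpha\kappa(3\eta)+\eta\alpha D(I)+\eta$ and $H=1+\{\alpha D(I)+k+1\}/\eta$. Let $(j,h)$ maximize
\[
\mathcal M(j,h)=f(j,h_0+h)-\Upsilon(j/n,h)-\eta\tr h-cj/n
\]
over $0\le j\le n$ and $h\ge0$ with $\tr h\le H$. We have $\mathcal M(0,0)\ge-o(1)$ and $\mathcal M(j,h)\le\alpha D(I)+k-\eta\tr h+o(1)$. Hence $\tr h\le H-1$ for large $p$, and we may compare $h$ with $h+\Delta$, where $\Delta=\sqrt\eps\,aa'$ and $\|a\|=1$. For $0\le s\le\eps$, monotonicity of $R$ and maximality give
\begin{align*}
\tfrac12\sqrt\eps\,a'R(j,h_0+h+sI)a&\le f(j,h_0+h+\Delta)-f(j,h_0+h)+k\eps\\
&\le\tfrac12\sqrt\eps\,a'R^\circ a+\eta\sqrt\eps+(k+1/\eta)\eps,
\end{align*}
with $R^\circ$ evaluated at $(j/n,h)$. If $\eps$ is small in terms of $\eta$, it follows that $R(j,h_0+h+sI)\le R^\circ+3\eta I$.

Suppose that $j\ge1$. The same bound holds at $j-1$, so \eqref{e:step} and \eqref{e:bar} imply
\[
n\{\mathcal M(j,h)-\mathcal M(j-1,h)\}\le\alpha\kappa(3\eta)+\eta\alpha D(I)-c+o(1)<0.
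\]
This contradicts maximality. Thus $j=0$, and $\mathcal M(n,0)\le k\eps+o(1)$ by \eqref{e:init}. We conclude that $\limsup F(n,h_0)\le\Psi_0+c+k\eps$. Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

We now show that a vanishing amount of side information fixes $m'm$ without changing the predictive density. The use of a largest maximizer follows \citet[Proposition~3.9]{chen22}. Let $\rho_j$ denote the posterior given $x_1,\dots,x_j$ alone.

\begin{Prop}\label{p:reg}
Let $\alpha$ be regular and $n/p\to\alpha$. Then $\alpha D-J$ has a unique maximizer $R_\alpha$. There are $s_p\to0$ such that, at $(n,s_pI)$,
\[
\E\{\delta(\rho)+\|m'm-R_\alpha\|^2\}\to0.
\]
Moreover, $\E\,\E_Q|L^\rho-L^{\rho_j}|\to0$ whenever $j\le n$ and $j/p\to\alpha$.
\end{Prop}
\begin{proof}
For $\eps/2\le s\le\eps$ and $0\le\Delta\le\eps I/2$, monotonicity of $R$ gives
\[
F(n,\Delta)-F(n,0)\le\tfrac12\tr\{\Delta R(n,sI)\}\le F(n,2\eps I)-F(n,2\eps I-\Delta).
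\]
Let $R^0$ and $R^\eps$ be any maximizers in $\Psi(\alpha,0)$ and $\Psi(\alpha,2\eps I)$. By Proposition~\ref{p:F}, the left side has limit at least $\frac12\tr(\Delta R^0)$, and the right side has limit at most $\frac12\tr(\Delta R^\eps)$. So every limit point of $R(n,sI)$ lies between $R^0$ and $R^\eps$.

Any limit point of $R^\eps$ as $\eps\to0$ is therefore a maximizer of $\alpha D-J$ that dominates all maximizers. At a regular $\alpha$, all maximizers have $D(R)=\partial_\alpha\Psi(\alpha,0)$, and hence the same value of $J$. Since $J$ is strictly increasing, the maximizer is unique and $R^\eps\to R_\alpha$. Proposition~\ref{p:conc} and a diagonal choice of $\eps$ now supply $s_p$.

By Proposition~\ref{p:cav} and \eqref{e:ui}, $d(n,s_pI)\to D(R_\alpha)$. Because $F(\cdot,0)$ is a convex sequence, Proposition~\ref{p:F} gives $d(j,0)\to\partial_\alpha\Psi(\alpha,0)=D(R_\alpha)$. Finally, $L^{\rho_j}=\E[L^\rho\mid x_1,\dots,x_j]$, so
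\[
\E\,\E_QL^\rho\log(L^\rho/L^{\rho_j})=d(n,s_pI)-d(j,0)\to0.
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Model Identifiability}
The predictive law is close to $P_x^{\vartheta,m}$, which need not determine $\vartheta$ or $m$. The next proposition shows that it does determine the clusters. Its proof uses the shared weight together with a growth comparison in the style of \citet{teicher63}.

We give the set of cores the topology of a disjoint union over $(k,G,q_1,\dots,q_G)$. Within one piece, let $\mathcal D(\vartheta,\tilde\vartheta)$ be the Kullback--Leibler divergence between the two laws of $(\zeta,W,V,S)$. Since $S$ is conditionally Gaussian, $\mathcal D$ is a finite expression in the parameters and GIG expectations. It is continuous and vanishes on the diagonal. Together with \eqref{e:fourier}, this shows that $(\vartheta,m)\mapsto P^{\vartheta,m}$ is continuous in total variation in each fixed dimension.

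\begin{Prop}\label{p:id}
Let $\cK$ be a compact set of cores with distinct noise laws, and let $\vartheta,\tilde\vartheta_p\in\cK$. Let $m_p,\tilde m_p$ be contractions with $p$ rows, and suppose that $\|P_x^{\vartheta,m_p}-P_x^{\tilde\vartheta_p,\tilde m_p}\|_{\rm TV}\to0$. Then $\tilde\vartheta_p$ eventually has $G$ components. After relabelling, its noise triples converge to those of $\vartheta$, and
\[
\|P^{\vartheta,m_p}-P^{\tilde\vartheta_p,\tilde m_p}\|_{\rm TV}\to0,\qquad \|m_pP_gm_p'-\tilde m_p\tilde P_g\tilde m_p'\|\to0.
\]
\end{Prop}
\begin{proof}
First, the functions $v^\lambda e^{av-b/v}$ on $(0,\infty)$, for distinct $(\lambda,a,b)\in\mathbb R\times\mathbb C\times\mathbb R$, are linearly independent. In a relation, collect the terms with the smallest $b$ and multiply them by $e^{b/v}$. The result is a convergent series in real powers of $v$ that vanishes to every order at zero. It is therefore zero, which gives $\sum_ae^{av}r_a(v)=0$ with each $r_a$ a finite sum of real powers. Continue this identity analytically to a ray on which one $\mathrm{Re}(av)$ is strictly largest. That $r_a$ decays exponentially along the ray and must vanish. Repeating the argument removes all terms.

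Rotate so that $m_p$ and $\tilde m_p$ are supported on their first $r$ rows, with $r$ fixed. It suffices to consider subsequences along which $(\tilde\vartheta_p,m_p,\tilde m_p)\to(\tilde\vartheta,m,\tilde m)$. Under both sequences of laws, $\|x\|^2/p-V\to0$ in probability. Taking weak limits of the first $r$ coordinates jointly with $\|x\|^2/p$ gives $P_{x,V}^{\vartheta,m}=P_{x,V}^{\tilde\vartheta,\tilde m}$.

Given $\zeta=g$ and $V=v$, the characteristic function of $x$ is $\chi_g(t)e^{vc_g(t)}$, where
\[
c_g(t)=i\,t'm(I-P_g)\Gamma_g\beta_g/b_g-\tfrac12t'(I-mP_gm')t.
\]
The factor $\chi_g$ comes from the location and the signal coordinates. It does not depend on $v$, and it is analytic because those coordinates have exponential moments. Thus, for all $t$ and $v$, the sum
\[
\sum_g\frac{\pi_g\chi_g(t)}{2b_g^{\lambda_{0g}}K_{\lambda_{0g}}(\omega_{0g})}\,v^{\lambda_{0g}-1}\exp\Big[v\Big\{c_g(t)-\frac{\omega_{0g}}{2b_g}\Big\}-\frac{\omega_{0g}b_g}{2v}\Big]
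\]
equals its counterpart for $(\tilde\vartheta,\tilde m)$.

At $t=0$, linear independence matches the components, their proportions and their noise triples. For small $t$, the coefficients remain nonzero and the exponent triples of unmatched components remain distinct. Hence $c_g=\tilde c_g$ and $\chi_g=\tilde\chi_g$ near zero, and then everywhere. This gives $P^{\vartheta,m}=P^{\tilde\vartheta,\tilde m}$. Taking real parts of $c_g$ gives $mP_gm'=\tilde m\tilde P_g\tilde m'$.

Continuity in total variation now proves the claim for the first $r$ coordinates together with $(V,\zeta)$. Given these variables, the remaining coordinates have law $N(0,VI)$ in both models, so they add nothing to the distance.
\end{proof}

\subsection{Parameter Estimation and Optimality}
Fix a compact set $\cK$ of cores with distinct noise laws. It may contain different values of $k$, $G$ and $q_g$. Put prior mass $2^{-r}$ on the $r$th term of a dense sequence $(\vartheta_r)$ in $\cK$, and use the uniform prior for the frame. By compactness,
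\[
\gamma_n^2:=\sup_{\vartheta\in\cK}\inf_r\{\mathcal D(\vartheta,\vartheta_r)+r(\log2)/n\}\to0,
\]
where $\mathcal D=\infty$ between different pieces. The following procedure depends only on $\cK$. Its first step is the progressive mixture estimator \citep[see][]{yang99}. Before starting, apply one independent uniform rotation to all the data, and undo it at the end.

\textbf{Step 1.} Omit $x_i$. Form the Bayesian predictive distribution from the first $j$ remaining observations. Average it over the $\lceil n\gamma_n\rceil$ largest values of $j<n$, and call the result $\hat P$.

\textbf{Step 2.} Choose $\hat\vartheta\in\cK$ and a contraction $\hat m$ that minimize $\|\hat P-P_x^{\hat\vartheta,\hat m}\|_{\rm TV}$. Give $x_i$ its most probable label under $P_{x,\zeta}^{\hat\vartheta,\hat m}$.

\textbf{Step 3.} Do this for each $i$. Relabel each fit so that its noise triples are closest to those of the first fit, leaving it unchanged if the numbers of components differ. Report the labels, together with $\hat G$ and $\hat\Pi_g=\hat m\hat P_g\hat m'$ from the first fit.

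In general, a procedure may return labels $\hat\zeta_i\in\{1,\dots,\bar G\}$ and matrices $\hat\Pi_1,\dots,\hat\Pi_{\bar G}$, for any fixed $\bar G\ge G$. Its losses are
\[
\mathcal L_1=\min_\sigma\frac1n\sum_{i=1}^n1\{\hat\zeta_i\ne\sigma(\zeta_i)\},\qquad \mathcal L_2=\min_\sigma\sum_{g=1}^G\|\hat\Pi_{\sigma(g)}-\Pi_g\|^2,
\]
where $\sigma$ ranges over injections of $\{1,\dots,G\}$ into $\{1,\dots,\bar G\}$. We can now prove the main result.

\begin{Prop}\label{p:main}
Let $\alpha$ be regular for the core $\vartheta$, let $n/p\to\alpha$, and let $R_\alpha$ maximize $\alpha D-J$.

(a) Every procedure, even one that knows $\vartheta$, satisfies
\begin{align*}
\liminf_{p\to\infty}\ \sup_U\E\mathcal L_1&\ge e(R_\alpha),\\
\liminf_{p\to\infty}\ \sup_U\E\mathcal L_2&\ge\sum_{g=1}^G\{q_g-\tr(P_gR_\alpha P_gR_\alpha)\}.
\end{align*}

(b) If $\vartheta\in\cK$, the two risks of the procedure above converge to these bounds, and $\Pr(\hat G=G)\to1$. The convergence is uniform in $U$.
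\end{Prop}
\begin{proof}
(a) Take $U$ uniform. Apply Proposition~\ref{p:reg} to the first $n-2$ observations, and give the resulting $Y$ to the procedure. Proposition~\ref{p:cav}, applied to the last two observations, shows that
\[
\E\max_g\Pr(\zeta_n=g\mid x_1,\dots,x_n,Y)\to1-e(R_\alpha).
\]
It also shows that the conditional law of $(\zeta_{n-1},\zeta_n)$ is asymptotically a product, in expected total variation. By exchangeability, both statements hold for every index and every pair.

For each $\sigma$, the proportion of correct labels therefore has conditional variance tending to zero in mean. Its conditional mean is at most $n^{-1}\sum_i\max_g\Pr(\zeta_i=g\mid x_1,\dots,x_n,Y)$. There are finitely many $\sigma$, so the first bound follows.

For the second, apply Proposition~\ref{p:reg} to all $n$ observations, and put $t_g=\tr(P_gR_\alpha P_gR_\alpha)$. For independent posterior draws $u$ and $\tilde u$,
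\[
\tr(uP_gu'\,\tilde uP_g\tilde u')\to t_g\quad\text{in }L^2.
\]
Hence the posterior mean $\bar\Pi_g$ of $\Pi_g$ satisfies $\|\bar\Pi_g\|^2\to t_g$. The squared Frobenius norm of the posterior covariance of $\Pi_g$ is at most the posterior variance of the displayed trace, so it tends to zero in mean. By projection onto a ball, we may assume that each reported matrix $\hat\Pi$ has norm at most $\sqrt k$. Then, with errors tending to zero in $L^1$,
\[
\|\hat\Pi-\Pi_g\|^2=\|\hat\Pi\|^2-2\tr(\hat\Pi'\bar\Pi_g)+q_g+o(1)\ge q_g-t_g+o(1).
\]

(b) Because of the initial rotation, we may take $U$ uniform. By exchangeability, it suffices to study the fit that omits $x_n$. Take $\rho$ and $m$ from Proposition~\ref{p:reg}, applied to $n-1$ observations.

The divergence from the law of the sample to its prior mixture is at most $n\gamma_n^2$. By the chain rule, the expected divergence from the true predictive law $L^{\rho_j}Q_x$ to the Bayesian one, averaged over the values of $j$ in Step~1, is at most $\gamma_n$. These values satisfy $j/p\to\alpha$. Pinsker's inequality and Propositions~\ref{p:reg} and~\ref{p:cav} give $\|\hat P-P_x^{\vartheta,m}\|_{\rm TV}\to0$ in probability.

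The fitted law is at least as close to $\hat P$. Proposition~\ref{p:id} holds for all deterministic sequences, so its conclusions hold in probability for $(\hat\vartheta,\hat m)$. In particular, $\Pr(\hat G=G)\to1$, and Step~3 aligns any given fit correctly with probability tending to one.

After relabelling, $P_{x,\zeta}^{\hat\vartheta,\hat m}$ is within $o_P(1)$ in total variation of the law of $(x_n,\zeta_n)$ given $x_1,\dots,x_{n-1},Y$. The latter has densities $L_g^\rho$. The conditional error probability for $x_n$ is therefore
\[
1-\E_Q\max_gL_g^\rho+o_P(1)=e(R_\alpha)+o_P(1).
\]
Finally, $\|\hat\Pi_g-mP_gm'\|\to0$ in probability. Since both $m'm$ and $U'm$ tend to $R_\alpha$, we also have $\|mP_gm'-\Pi_g\|^2\to q_g-t_g$. The losses are bounded, so these limits and part~(a) prove the claim.
\end{proof}

\section{Illustrations}
\subsection{A Single JGHD}
Take $G=1$, $k=q$ and $\Gamma_1=I$, so that the noise coordinates are centred and symmetric. Assume that $\E S=0$. The signal coordinates may be skewed. Let $D_j$ be the function $D$ for the scalar pair $(S_j,V)$, and put
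\[
\sigma_j^2=\Var S_j,\qquad \theta_j=\E(\sigma_j^2/V-1)^2,\qquad \alpha_j=\inf_{0<r<1}\frac{J(r)}{D_j(r)}.
\]
Independence of the signal weights makes the matrix problem separate. The inequality used to show this is related to that of \citet{zamir93}.

\begin{Prop}\label{p:one}
For regular $\alpha$, $R_\alpha=\diag(r_1,\dots,r_q)$, where $r_j$ maximizes $\alpha D_j-J$. The limiting minimax subspace error is $\sum_j(1-r_j^2)$. We have $r_j=0$ if $\alpha<\alpha_j$ and $r_j>0$ if $\alpha>\alpha_j$. Moreover,
\begin{equation}\label{e:bessel}
0<\alpha_j\le\frac1{\theta_j}\le\Big\{1-\frac{K_{\lambda_0-1}(\omega_0)^2}{K_{\lambda_0}(\omega_0)K_{\lambda_0-2}(\omega_0)}\Big\}^{-1}.
\end{equation}
\end{Prop}
\begin{proof}
Write $R=O\diag(\varrho_l)O'$ and $M=R(I-R)^{-1}$. Let $M_t$ be $M$ with its eigenvalues capped at $t$, and let $E_t$ project onto the eigenspaces of $M$ with eigenvalues above $t$. Since $M_t\le tI$,
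\[
\frac d{dt}\cI(M_t)=\tfrac12\tr(E_t\,\E C_{M_t})\ge\tfrac12\tr(E_t\,\E C_{tI})=\sum_j(E_t)_{jj}\frac d{dt}\cI_j(t),
\]
where $\cI_j$ is the mutual information function of $T_j$. The last equality holds because the $T_j$ are independent given $V$. Integrate over $t$ and use \eqref{e:DI}, noting that $\E TT'$ is diagonal. This gives
\[
\alpha D(R)-J(R)\le\sum_{j,l}O_{jl}^2\{\alpha D_j(\varrho_l)-J(\varrho_l)\}\le\sum_j\max_r\{\alpha D_j(r)-J(r)\}.
\]
Equality holds at $\diag(r_1,\dots,r_q)$. The risk formula now follows from Proposition~\ref{p:main}, and the statements about $r_j$ follow from the definition of $\alpha_j$.

By \eqref{e:DI} and \eqref{e:hess}, $D_j(r)=\theta_jr^2/4+o(r^2)$, while $J(r)=r^2/4+o(r^2)$. Thus $J/D_j$ is positive and continuous, tends to $1/\theta_j$ at zero, and tends to infinity at one. Finally,
\[
\theta_j\ge\min_c\E(c/A-1)^2=1-(\E A^{-1})^2/\E A^{-2},
\]
and the GIG moment formula gives \eqref{e:bessel}.
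\end{proof}

The last bound in \eqref{e:bessel} involves no signal parameter. When $\lambda_0=1/2$, it equals $1+\omega_0$. In the Gaussian subspace model, the principal component threshold is $(\phi_j/b-1)^{-2}$ \citep{paul07}, and a direction with $\phi_j=b$ cannot be distinguished from noise at all. In a JGHD, no choice of signal parameters can hide a direction in this way.

\subsection{Principal Components}
\citet{tang17} describe the signal subspace as the one that retains the most variance. In the setting of Proposition~\ref{p:one}, the sample version of this description fails. Reweighting by length repairs it, in the manner of the spectral methods of \citet{lu20} and \citet{mondelli19}.

We use one random matrix fact \citep{silverstein95,fan22}. Let $Z$ be an $n\times(p-q)$ standard Gaussian matrix. Let $D_w$ be an independent diagonal matrix with bounded i.i.d.\ entries distributed as $w$, where $0<\operatorname{ess\,sup}w<1$. Put $y=w/(1-w)$, $\xi=1/\alpha+\E y$ and $M_0=Z'D_wZ/n$. If $\alpha\E y^2<1$, then there is $\eta>0$ such that
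\begin{equation}\label{e:rmt}
\Pr\{\lambda_{\max}(M_0)<\xi-\eta\}\to1,\qquad n^{-1}\tr(\xi I-M_0)^{-1}\to1\ \text{in probability}.
\end{equation}

\begin{Prop}
(a) Let $\hat\Pi$ project onto the $q$ leading eigenvectors of $\hat\Sigma=n^{-1}\sum_ix_ix_i'$. For every $\alpha$, $\tr(\hat\Pi UU')\to0$ in probability.

(b) If $\alpha\theta_j>1$ for some $j$, there are a bounded continuous function $w$ and a constant $c_0>0$ with the following property. The leading unit eigenvector $\hat u$ of
\[
\hat M=\frac1n\sum_{i=1}^n\frac{w(\hat V_i)}{\hat V_i}\,x_ix_i',\qquad \hat V_i=\|x_i\|^2/p,
\]
satisfies $\Pr(\|U'\hat u\|\ge c_0)\to1$.
\end{Prop}
\begin{proof}
(a) Take the $q$ observations with the largest $V_i$. The Gram matrix of their standardized noise parts is $p\{I+o_P(1)\}$. Because $V$ is unbounded, the $q$th largest eigenvalue of $\hat\Sigma$ tends to infinity in probability. That eigenvalue times $\tr(\hat\Pi UU')$ is at most $\tr(U'\hat\Sigma U)=O_P(1)$.

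(b) Choose $(\alpha\theta_j)^{-1}<c<(\alpha\theta_j)^{-1/2}$. The function $y(v)=c(\sigma_j^2/v-1)$ satisfies
\[
y\ge-c>-1,\qquad \alpha\E y(V)^2<1,\qquad \alpha\E\{y(V)(\sigma_j^2/V-1)\}>1.
\]
Multiply $y$ by a continuous cutoff, so that it has compact support in $(0,\infty)$, takes a positive value, and keeps these properties. Put $w=y/(1+y)$ and $M=n^{-1}\sum_iw(V_i)x_ix_i'/V_i$. With probability tending to one, $\|M\|_{\rm op}$ is bounded by a constant. Since $\max_i|\hat V_i/V_i-1|\to0$, we also have $\|\hat M-M\|_{\rm op}\to0$ in probability.

The block of $M$ orthogonal to $U$ is a matrix $M_0$ as in \eqref{e:rmt}. Let $t\in\mathbb R^n$ collect the $n$ values of $T_j$, and put
\[
B=D_w+D_wZ(\xi I-M_0)^{-1}Z'D_w/n.
\]
Restrict $\xi I-M$ to the noise space and the $j$th signal direction. The Schur complement of its noise block is $\xi-t'Bt/n$.

With probability tending to one, $\|B\|_{\rm op}$ is bounded. Randomizing the signs of the rows of $Z$ shows that the off-diagonal part of $t'Bt/n$ has conditional second moment at most $2\|B\|_{\rm op}^2\sum_it_i^4/n^2$, which tends to zero. The Sherman--Morrison formula and \eqref{e:rmt}, applied without row $i$, give $B_{ii}-y(V_i)\to0$ in probability. By exchangeability,
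\[
t'Bt/n\to\E\{y(V)\sigma_j^2/V\}>\xi.
\]
Thus $\lambda_{\max}(M)>\xi>\lambda_{\max}(M_0)+\eta$ with probability tending to one. The claim follows from
\[
\xi-o_P(1)\le\hat u'M\hat u\le\lambda_{\max}(M_0)+4\|M\|_{\rm op}\|U'\hat u\|.\qedhere
\]
\end{proof}

\section{Conclusion}
The optimal misclassification rate and subspace error were determined for the MJGHD, with a fixed core and all but countably many ratios $n/p$. When the noise laws are distinct, both were attained without knowledge of the parameters. For a single centred component, the shared noise weight was shown to defeat ordinary principal components. The same weight bounds every recovery threshold by a constant that depends only on the noise law, and a reweighted eigenvector correlates with the signal subspace above that bound.

The optimal procedure is not computationally efficient, and we have not determined when an efficient method attains $e(R_\alpha)$. When two components share a noise law, the lower bounds remain valid but their attainment has not been proved. Subspace dimensions that grow with $p$ are a further topic for future work.

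\begin{thebibliography}{99}\small
\bibitem[Adomaityte et~al.(2023)]{adomaityte23} Adomaityte, U., Sicuro, G. and Vivo, P. (2023). Classification of heavy-tailed features in high dimensions: a superstatistical approach. arXiv:2304.02912.
\bibitem[Aubin et~al.(2018)]{aubin18} Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborov\'a, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451.
\bibitem[Barbier(2021)]{barbier21} Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} 10.
\bibitem[Barbier et~al.(2019)]{barbier19} Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116.
\bibitem[Bouveyron et~al.(2007)]{bouveyron07} Bouveyron, C., Girard, S. and Schmid, C. (2007). High-dimensional data clustering. \emph{Comput. Statist. Data Anal.} 52.
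\bibitem[Chen et~al.(2022)]{chen22} Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. arXiv:2104.05360.
\bibitem[Couillet(2015)]{couillet15} Couillet, R. (2015). Robust spiked random matrices and a robust G-MUSIC estimator. \emph{J. Multivariate Anal.} 140.
\bibitem[Dreveton et~al.(2024)]{dreveton24} Dreveton, M., G\"ozeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.
\bibitem[Fan and Johnstone(2022)]{fan22} Fan, Z. and Johnstone, I. M. (2022). Tracy--Widom at each edge of real covariance and MANOVA estimators. \emph{Ann. Appl. Probab.} 32.
\bibitem[Hong et~al.(2023)]{hong23} Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. \emph{SIAM J. Math. Data Sci.} 5.
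\bibitem[Kailath(1969)]{kailath69} Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. \emph{IEEE Trans. Inform. Theory} 15.
\bibitem[Lesieur et~al.(2016)]{lesieur16} Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. \emph{Proc. 54th Allerton Conference}.
\bibitem[Lu and Li(2020)]{lu20} Lu, Y. M. and Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference} 9.
\bibitem[Miolane(2017)]{miolane17} Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
\bibitem[Mondelli and Montanari(2019)]{mondelli19} Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19.
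\bibitem[Paul(2007)]{paul07} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\bibitem[Payar\'o and Palomar(2009)]{payaro09} Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55.
\bibitem[Reeves et~al.(2018)]{reeves18} Reeves, G., Pfister, H. D. and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proc. IEEE Int. Symp. Inform. Theory}.
\bibitem[Reimann and Van den Broeck(1996)]{reimann96} Reimann, P. and Van den Broeck, C. (1996). Learning by examples from a nonuniform distribution. \emph{Phys. Rev. E} 53.
\bibitem[Silverstein and Choi(1995)]{silverstein95} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.
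\bibitem[Tang et~al.(2017)]{tang17} Tang, Y., Browne, R. P. and McNicholas, P. D. (2017). Flexible clustering for high-dimensional data via mixtures of joint generalized hyperbolic models. arXiv:1705.03130.
\bibitem[Teicher(1963)]{teicher63} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34.
\bibitem[Yang and Barron(1999)]{yang99} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\bibitem[Zamir and Feder(1993)]{zamir93} Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. \emph{IEEE Trans. Inform. Theory} 39.
\end{thebibliography}
\end{document}
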